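# Is the Cross-Instance Cost a Cost? Envy Between Separately Trained Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair online algorithms often keep one learner for each group, or for each group and label, and train it on that part of the data alone. Sun et al. call the extra loss from consulting the wrong learner the *cross-instance cost*. We ask whether this cost can be made nonnegative, up to lower-order terms, when the data shift. Equivalently, can we ensure that no group envies the learner of another? Multiplicative weights cannot: over $n$ rounds per learner its envy can approach $n/2$. We give a separately trained learner that has optimal regret and envy $O(n/\log n)$ for polynomially many experts. We prove that this rate is optimal, already for two experts. For $d\ge e^{\ln^2 n}$ experts the optimal envy is $\Theta(n\log\log d/\log n)$, and sublinear envy is possible exactly when $\log d=n^{o(1)}$.

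## 1 Introduction

A lender or an employer that serves several populations may maintain a separate decision rule for each. The usual justification is that every population gets the rule that suits it. That justification fails if one population can show that the rule maintained for another would have made fewer mistakes on its own members.

Separate rules are also a standard tool in fair online learning. The GroupAware algorithm [Blum et al., 2018] runs one instance of multiplicative weights (MW) per group. G-FORCE [Sun et al., 2019] runs one per group and label. Since the label is unknown at decision time, G-FORCE sometimes consults the wrong instance, and its guarantees are stated in terms of the resulting cross-instance cost.

Is the wrong instance actually worse? On stationary data it is, up to the regret. On shifting data it need not be, because it may have met a shift before the right instance did. The usual regret bound compares an instance with fixed experts and says nothing about another learner. Making the instances more adaptive does not obviously help, since this also strengthens their competitors. We need a learner that can compete with a copy of itself trained on arbitrary other data.

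This paper determines how well that can be done. We show that:

(i) A new learner, CASCADE, has optimal regret and envy $O(n/\ln n)$ for polynomially many experts, with no communication between instances.

(ii) Any two separately trained no-regret learners can be forced to have envy $\Omega(n/\ln n)$, even if they see the same losses and only the timing differs.

(iii) With many experts the optimal envy is $\Theta(n\ln\ln d/\ln n)$, even if groups arrive i.i.d.

In contrast, two instances that may consult each other achieve envy $O(\sqrt{n\ln d})$. The slow rates are therefore the price of separate training.

## 2 Related Work

The requirement that each group prefer its own classifier comes from batch learning [Zafar et al., 2017; Ustun et al., 2019]. Balcan et al. [2019] study a version for individuals, and Procaccia et al. [2024] learn envy-free allocations from stochastic bandit feedback. In those works the environment is a fixed distribution.

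For arbitrary loss sequences, the closest results use the fact that MW cannot perform much *better* than the best fixed expert. This gives equalized error rates for separate instances [Blum et al., 2018; Guzmán et al., 2021]. It also removes a group's incentive to withhold experts [Blum and Lykouris, 2020]. These arguments evaluate an instance on its own training sequence. Sun et al. [2019] evaluate it on the data of another instance, and treat the difference as a statistic to estimate. We know of no earlier sublinear worst-case bound on how negative that difference can be for separately trained instances.

Tracking algorithms have regret $\tilde O(\sqrt{nP})$ against comparators of total movement $P\ge1$ [Herbster and Warmuth, 1998; Zinkevich, 2003]. Later work also charges the learner for switching [Daniely and Mansour, 2019; Mhaisen and Iosifidis, 2026]. Such bounds are circular here: gradient descent tuned for movement $P$ can itself move $\sqrt{nP}$, which exceeds $P$. Daniely and Mansour already observe that adaptivity forces many switches.

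Our learner borrows polynomial weights [Cesa-Bianchi and Lugosi, 2006] and the idea of charging movement to loss [Blum and Burch, 2000]. For two experts, its stages are discrete versions of the stop and play operators of hysteresis theory [Brokate and Sprekels, 1996].

## 3 Setting and preliminaries

**Setting.** There are $d\ge2$ experts, and the examples are divided into a finite set $\mathcal C$ of *cells*. A cell is a group in GroupAware and a group-label pair in G-FORCE. At each round $t=1,\dots,T$:

- The instance of every cell $c$ holds a distribution $\pi_c^t$ over the experts.
- An example arrives from a cell $c^t$, and the experts' losses $\ell^t\in[0,1]^d$ are revealed.

An *input* is a sequence $(c^t,\ell^t)_{t\le T}$, fixed in advance, in which each cell occurs at most $n$ times. The bound $n\ge2$ is known.

**Notation and assumptions.** An instance is *isolated* if $\pi_c^t$ is a function of the list of loss vectors from earlier rounds of cell $c$. The function may depend on $c$, $n$ and $d$. The instances of GroupAware and G-FORCE are isolated. A randomized instance is represented by its mean distribution.

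We write $\mathbf 1$ for the all-ones vector and $\delta_i$ for the point mass on expert $i$. Powers and positive parts of vectors are taken coordinatewise. Within a round, $\bar u$ is the value of $u$ after the update, and $\Delta u=\bar u-u$.

**Performance metric.** The regret of cell $c$ is
$$\sum_{t:c^t=c}\langle\pi_c^t,\ell^t\rangle-\min_i\sum_{t:c^t=c}\ell_i^t.$$

**Definition 3.1 (Cross-instance cost and envy).** Following Sun et al., the cross-instance cost of consulting $c'$ in round $t$ is $\alpha_{c'}^t=\langle\pi_{c'}^t-\pi_{c^t}^t,\ell^t\rangle$. The envy of $c$ towards $c'$ is
$$\mathrm{Envy}(c,c')=-\sum_{t:c^t=c}\alpha_{c'}^t.$$

Identical instances that ignore their data have no envy, so we impose a weak learning requirement.

**Definition 3.2 (Optimal envy).** Consider pairs of isolated instances, for cells $A$ and $B$, whose regret is at most $n/10$ on every input. Let $\mathcal E(n,d)$ be the infimum over such pairs of the worst-case value of $\max\{\mathrm{Envy}(A,B),\mathrm{Envy}(B,A)\}$.

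**Multiplicative Weights Algorithm.** MW with rate $\eta$ gives an option with cumulative loss $L$ a probability proportional to $e^{-\eta L}$.

**Theorem 1** [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. *On any sequence of at most $n$ loss vectors in $[0,1]^D$, MW with $\eta=\sqrt{8\ln D/n}$ has regret at most $\sqrt{(n/2)\ln D}$.*

Two elementary observations frame the problem.

**Proposition 1 (Isolated MW).** *Let $d=2$ and let $6$ divide $n$. Two isolated MW instances with rate $\eta$ have envy at least $n/2-ne^{-\eta n/3}$ on some input.*

**Proposition 2 (Communicating instances).** *Instances that may consult each other can keep every regret and every envy at most $\sqrt{(n/2)\ln(d+|\mathcal C|-1)}$.*

The second uses the fixed-point device of Blum and Mansour [2007]. All proofs are in the appendix.

## 4 CASCADE algorithm

An instance of CASCADE averages $K$ stages that operate on geometrically increasing scales. Each stage absorbs the fluctuations of the losses up to its own scale and passes on only the remainder. As a result, the stages share a single unit of movement per round.

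### 4.1 CASCADE mechanism

Set
$$p=\Big\lceil\frac{8\ln d}{\ln n}\Big\rceil,\qquad K=\Big\lfloor\frac{\ln n}{8\ln(4p)}\Big\rfloor,\qquad r_k=d^{1/p}(4p)^k.$$
If $K=0$, the instance runs MW as in Theorem 1. Otherwise, stage $k\in\{1,\dots,K\}$ keeps a vector $w_k\ge0$ with $\|w_k\|_p=r_k$, initially with equal coordinates. It defines the distribution $x_k=(w_k/r_k)^p$. Let $x=\frac1K\sum_kx_k$.

The instance also keeps MW probabilities $q=(q_0,\dots,q_d)$ over $x$ and the $d$ experts, with rate $\eta=\sqrt{8\ln(d+1)/n}$.

**Prediction Step.** The instance holds $\pi=q_0x+\sum_{i=1}^dq_i\delta_i$.

**Update Step.** On receiving a loss vector $\ell$ from its own cell, the instance updates $q$ with the losses $(\langle x,\ell\rangle,\ell_1,\dots,\ell_d)$. It then sets $v_0=\ell$ and computes, for $k=1,\dots,K$,
$$\bar w_k=(w_k-v_{k-1}+m_k\mathbf 1)_+,\qquad v_k=(v_{k-1}-w_k-m_k\mathbf 1)_+.$$
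Here $m_k$ is the unique number for which $\|\bar w_k\|_p=r_k$.

When $p=1$, each stage is projected gradient descent, run on the part of the loss that the previous projection discarded.

### 4.2 Theoretical Analysis of CASCADE

Fix two cells $c\ne c'$. Unprimed quantities belong to $c$ and primed ones to $c'$. In round $t$, let $g=\ell^t$ if $c^t=c$, and let $g=0$ otherwise. An instance that is not updated has all $m_k=0$.

We compare stage $k$ of both instances with the common baseline $s_k=m_1+\dots+m_k$. A *potential* is a function of the current states of the two instances.

**Lemma 1 (Upper Bound).** *There is a potential $U_k\in[0,r_k]$ such that, in every round,*
$$\langle x_k,g\rangle\le s_k+m_k-\Delta U_k.$$

**Lemma 2 (Lower Bound).** *There is a potential $V_k\in[0,r_k]$ such that, in every round,*
$$\langle x_k',g\rangle\ge s_k-m_k-\sum_{j<k}2^{j-k}(m_j+m_k')+\Delta V_k.$$

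A single stage may have linear envy towards its counterpart. However, $\sum_km_k\le1$ in each round, so the error terms of all $K$ stages together sum to $O(n)$. Averaging divides this by $K$.

**Theorem 2 (Envy Bound).** *Suppose each of any number of cells runs CASCADE in isolation. On every input, every cell has regret at most $\sqrt{(n/2)\ln(d+1)}$, and for all $c\ne c'$,*
$$\mathrm{Envy}(c,c')\le\frac{64\,n\ln(4p)}{\ln n}+O(n^{5/6}),$$
*where the implied constant is absolute.*

**Implication of the theoretical result.** Suppose $d\le n^{O(1)}$. If cells are groups, no group would save more than $O(n/\ln n)$ by using another group's instance. If cells are the four group-label pairs of G-FORCE, every fixed blind selection rule has cumulative cross-instance cost at least $-O(n/\ln n)$.

The data of $c'$ are arbitrary, so the theorem also limits manipulation. A user who knows the future, and trains CASCADE on up to $n$ fabricated examples at times of their choice, gains only $O(n/\ln n)$ over honest training.

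## 5 Hard inputs and results

We now construct inputs on which no isolated instances do substantially better.

### 5.1 Case study: Few experts

**Theorem 3.** *For all $n,d\ge2$, we have $\mathcal E(n,d)\ge n/(40\ln n)$. The bound holds on inputs in which both cells receive the same list of binary loss vectors.*

When one loss vector is repeated, a learner's running average loss must fall by a constant within $n$ rounds. There are only about $\ln n$ time scales on which it can fall. On one of them, seeing the repetitions first is worth $\Omega(1/\ln n)$ per round. We give one cell this head start repeatedly.

### 5.2 Case study: Many experts

The previous input controls the order of arrival. With more experts this is unnecessary. In a *random-arrival input* there are $n$ rounds, and each cell has a table of $n$ loss vectors fixed in advance. In round $t$, an independent fair coin selects the cell, and entry $t$ of its table is used.

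**Theorem 4.** *Let $J\ge2$ and $\tau\ge1$ be integers with $J^\tau\ge n$ and $d\ge12(4\tau)^{J\tau}$. For any two isolated instances with regret at most $n/10$, there is a random-arrival input with binary losses on which one of them has expected envy at least $n/(16\tau)$.*

If one instance follows a hidden set of good experts, the other must follow any nested sequence of sets that narrows down to it. In doing so, it puts most of its weight on the experts that are about to be removed. The first instance must then be able to follow those removed sets, which change $J$ times as often. After $\tau$ repetitions it would have to predict a fresh random set in every round.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, whenever $n\ge e^{12}$ and $\ln(d+1)\le n/50$,*
$$c_1\frac n{\ln n}\ln\Big(2+\frac{\ln d}{\ln n\,\ln\ln n}\Big)\le\mathcal E(n,d)\le c_2\frac n{\ln n}\ln\Big(2+\frac{\ln d}{\ln n}\Big).$$
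*In particular:*

- *$\mathcal E(n,d)=\Theta(n/\ln n)$ for $2\le d\le n^{O(1)}$.*
- *$\mathcal E(n,d)=\Theta(n\ln\ln d/\ln n)$ for $\ln d\ge\ln^2n$.*
- *$\mathcal E(n,d)=o(n)$ if and only if $\ln d=n^{o(1)}$.*

For example, when $\ln d=n^{0.01}$, communicating instances have regret and envy $O(n^{0.505})$, while isolated instances must have linear envy.

## 6 Discussion

Separately trained learners can be made asymptotically envy-free without giving up optimal regret, but their envy per round vanishes only logarithmically. Where a preference guarantee matters at moderate sample sizes, the lower bounds argue for letting instances consult each other. Our results concern envy, and we make no claim that CASCADE equalizes odds.

**Future work.** The two sides of Corollary 1 match for polynomial $d$ and for $d\ge n^{(\ln\ln n)^2}$. In between, we leave a gap of a factor $O(\ln\ln\ln n)$. We also do not know the optimal envy for a fixed number of experts under random arrivals. Theorem 2 applies there, but neither lower bound does.

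## 7 Appendix: Proofs

### Proof of Proposition 1

Present four runs, in this order:

1. $n/3$ copies of $(0,1)$ to $B$.
2. $n/2$ copies of $(0,1)$ to $A$.
3. $2n/3$ copies of $(1,0)$ to $B$.
4. $n/2$ copies of $(1,0)$ to $A$.

Let $f(u)$ be the probability MW gives expert 1 when that expert leads by $u$. Pair the round in which $A$'s lead rises from $u$ to $u+1$ with the round in which it falls back. Together they cost $1-f(u)+f(u+1)\ge1$, so $A$ loses at least $n/2$. On every round of $A$, the correct expert leads by $n/3$ in $B$'s instance, which therefore loses at most $e^{-\eta n/3}$. ∎

### Proof of Proposition 2

Each cell $c$ keeps MW probabilities $q_c$ over the $d$ experts and the other cells. Consider the Markov chain that leaves cell $c$ according to $q_c$ and is absorbed at the experts. All probabilities in $q_c$ are positive, so absorption is certain. Let $\pi_c$ be the absorption distribution from $c$. Then
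$$\pi_c=\sum_iq_c(i)\delta_i+\sum_{c'\ne c}q_c(c')\pi_{c'}.$$
On a round of $c$, charge option $c'$ the loss $\langle\pi_{c'},\ell\rangle$. The loss of MW is then $\langle\pi_c,\ell\rangle$, and Theorem 1 bounds both regret and envy. ∎

### Properties of the update

The function $m\mapsto\|(w_k-v_{k-1}+m\mathbf 1)_+\|_p$ is continuous and nondecreasing, and it is strictly increasing where positive. It is at most $r_k$ at $m=0$ and at least $r_k$ at $m=\|v_{k-1}\|_\infty$. Hence $m_k$ is well defined and $0\le m_k\le\|v_{k-1}\|_\infty$.

Since $w_k\ge0$, we have $\|v_k\|_\infty\le\|v_{k-1}\|_\infty-m_k$. Since $v_{k-1}\ge0$, we have $\bar w_k\le w_k+m_k\mathbf 1$. Thus
$$m_k\ge0,\qquad\sum_km_k\le1,\qquad\Delta w_k\le m_k\mathbf 1.\tag{1}$$

Subtracting the two update equations gives $v_{k-1}=m_k\mathbf 1-\Delta w_k+v_k$. The vectors $\bar w_k$ and $v_k$ have disjoint supports. Therefore
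$$g=s_k\mathbf 1-\sum_{j\le k}\Delta w_j+v_k,\qquad v_k\ge0,\qquad\langle\bar x_k,v_k\rangle=0.\tag{2}$$

An update with the zero loss vector changes nothing and has $m_k=0$ and $v_k=0$. So (1) and (2) also hold on the rounds of other cells.

### Proof of Lemma 1

By convexity and (1), $(\Delta x_k)_+\le p\,m_k\,\bar w_k^{\,p-1}/r_k^p$, with the convention $0^0=1$. Hölder's inequality gives, for every vector $u\ge0$,
$$\langle(\Delta x_k)_+,u\rangle\le p\,m_k\|u\|_p/r_k.\tag{3}$$

The coordinates of $\Delta x_k$ sum to zero, and $g\in[0,1]^d$. Taking $u=\mathbf 1$ in (3), we get
$$\langle x_k-\bar x_k,g\rangle\le\langle(\Delta x_k)_+,\mathbf 1\rangle\le p\,d^{1/p}m_k/r_k\le m_k/4.$$

Let $W=\sum_{j<k}w_j$, so that $\|W\|_p\le r_k/(4p-1)\le r_k/(3p)$. By (2),
$$\langle\bar x_k,g\rangle=s_k-\langle\bar x_k,\Delta w_k\rangle-\langle\bar x_k,\Delta W\rangle.$$

The function $H=\sum_iw_{k,i}^{p+1}/((p+1)r_k^p)$ is convex in $w_k$ and has gradient $x_k$. Hence $\langle\bar x_k,\Delta w_k\rangle\ge\Delta H$. For the last term, (3) with $u=W$ gives
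$$-\langle\bar x_k,\Delta W\rangle=\langle\Delta x_k,W\rangle-\Delta\langle x_k,W\rangle\le m_k/3-\Delta\langle x_k,W\rangle.$$

Adding these estimates proves the inequality with $U_k=H+\langle x_k,W\rangle$. Finally, $0\le U_k\le r_k/2+r_k/3\le r_k$. ∎

### Proof of Lemma 2

By (2) and then (1),
$$\langle x_k',g\rangle\ge s_k-m_k-\sum_{j<k}\langle x_k',\Delta w_j\rangle.\tag{4}$$

Fix $j<k$ and put $\kappa=(2p)^{j-k}$. For $a,b\ge0$ define
$$\phi(a,b)=\int_0^ap\,u^{p-1}(\kappa u-b)_+\,du.$$
Differentiating gives $\partial_a\phi=pa^{p-1}(\kappa a-b)_+$ and $\partial_b\phi=-(a^p-(b/\kappa)^p)_+$. Consequently,
$$0\le\phi\le\kappa a^{p+1},\qquad0\le\partial_a\phi\le p\kappa a^p,\qquad0\le a^p+\partial_b\phi\le(b/\kappa)^p.\tag{5}$$

Let $G_{jk}=r_k^{-p}\sum_i\phi(w_{k,i}',w_{j,i})$, which lies in $[0,\kappa r_k]$. We claim that, in every round,
$$\langle x_k',\Delta w_j\rangle+\Delta G_{jk}\le2^{j-k}(m_j+m_k').\tag{6}$$
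To check this, write $a=w_{k,i}'$ and $b=w_{j,i}$.

*On a round of $c$,* only $b$ changes, and $a^p\Delta b+\Delta\phi$ is the integral of $a^p+\partial_b\phi$ from $b$ to $\bar b$. By (5), this is nonpositive if $\bar b\le b$. Otherwise, (1) and (5) bound it by $(\bar b/\kappa)^pm_j$. Summing over $i$ and dividing by $r_k^p$, the left side of (6) is at most
$$\Big(\frac{r_j}{\kappa r_k}\Big)^pm_j=2^{p(j-k)}m_j\le2^{j-k}m_j.$$

*On a round of $c'$,* only $a$ changes, and $\Delta w_j=0$. If $\bar a\le a$, then $\Delta\phi\le0$. Otherwise, (1) and (5) give $\Delta\phi\le p\kappa\bar a^pm_k'$. The left side of (6) is thus at most $p\kappa m_k'\le2^{j-k}m_k'$.

On all other rounds, both sides of (6) vanish. Substituting (6) into (4) proves the lemma with $V_k=\sum_{j<k}G_{jk}$, and $V_k\le r_k\sum_{h\ge1}(2p)^{-h}\le r_k$. ∎

### Proof of Theorem 2

The regret bound follows from Theorem 1. If $K=0$, then $8\ln(4p)>\ln n$ and the envy bound is trivial. Assume $K\ge1$.

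Let $\lambda^t$ equal $3/K$ on rounds of $c$, $1/K$ on rounds of $c'$, and $0$ otherwise. Subtract Lemma 2 from Lemma 1, average over $k$, and apply (1). This gives
$$\langle x-x',g\rangle\le\lambda^t-\Delta\Phi_0,\qquad\Phi_0=\frac1K\sum_k(U_k+V_k).$$

For an expert $i$, (2) gives $g_i\ge s_k-\sum_{j\le k}\Delta w_{j,i}$. Together with Lemma 1, this yields
$$\langle x-\delta_i,g\rangle\le\lambda^t-\Delta\Phi_i,\qquad\Phi_i=\frac1K\sum_k\Big(U_k+2r_k-\sum_{j\le k}w_{j,i}\Big).$$

All coordinates of $\Phi=(\Phi_0,\dots,\Phi_d)$ lie in $[0,3r_K]$. Weight these $d+1$ inequalities by $q'^{\,t}$, sum over $t$, and sum by parts:
$$\sum_t\langle x^t-\pi_{c'}^t,g^t\rangle\le\frac{4n}K+\langle q'^{\,1},\Phi^1\rangle+\sum_t\langle q'^{\,t+1}-q'^{\,t},\Phi^{t+1}\rangle.$$

The vector $q'$ changes in at most $n$ rounds. Each change moves mass at most $\eta$, because $q'^{\,t+1}\ge e^{-\eta}q'^{\,t}$. So the last two terms total at most $3r_K(1+\eta n)$. Theorem 1, applied to the option $x$, now gives
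$$\mathrm{Envy}(c,c')\le\frac{4n}K+3r_K\Big(1+\sqrt{8n\ln(d+1)}\Big)+\sqrt{(n/2)\ln(d+1)}.$$

Since $K\ge1$, we have $K\ge\ln n/(16\ln(4p))$, which bounds the first term. Both $d^{1/p}$ and $(4p)^K$ are at most $n^{1/8}$. Hence $r_K\le n^{1/4}$ and $\ln d\le p\ln n\le n^{1/8}\ln n$. The remaining terms are therefore $O(n^{13/16}\sqrt{\ln n})=O(n^{5/6})$. ∎

### Proof of Theorem 3

For a list $\sigma$ of loss vectors, let $\pi_A(\sigma)$ and $\pi_B(\sigma)$ be the distributions that the two instances hold after receiving $\sigma$. Let $\pi(\sigma)$ be their average. We build one list in blocks, starting from the empty list.

Suppose the current list $\sigma$ has length $h\le n/10$. The vectors $\delta_1$ and $\mathbf 1-\delta_1$ sum to $\mathbf 1$, so one of them, say $e$, satisfies $\langle\pi(\sigma),e\rangle\ge1/2$. Write $\sigma e^u$ for $\sigma$ followed by $u$ copies of $e$, and put
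$$L_u=\langle\pi(\sigma e^u),e\rangle,\qquad\mu_s=\frac1s\sum_{u=0}^{s-1}L_u,\qquad M=n-h.$$

On $\sigma e^M$, some expert has loss at most $h$. The two regret bounds imply $M\mu_M\le h+n/10$, so $\mu_M\le2/9$. Since $\mu_1\ge1/2$,
$$\frac14\le\mu_1-\mu_M=\sum_{s=1}^{M-1}\frac{\mu_s-L_s}{s+1}.$$
As $\sum_{s=1}^{M-1}1/(s+1)\le\ln n$, some $s<M$ satisfies $\mu_s-L_s\ge1/(4\ln n)$. Append the block $e^s$. Repeat until the length exceeds $n/10$. It never exceeds $n$.

Now consider two inputs. In the first, each block is presented to $B$ and then to $A$. A block $e^s$ that follows $\sigma$ contributes to $\mathrm{Envy}(A,B)$ the amount
$$\sum_{u=0}^{s-1}\langle\pi_A(\sigma e^u),e\rangle-s\langle\pi_B(\sigma e^s),e\rangle.$$
In the second input the roles are exchanged, and we measure $\mathrm{Envy}(B,A)$. The average of the two contributions is $s(\mu_s-L_s)\ge s/(4\ln n)$. Summing over blocks shows that one of the inputs has envy at least $n/(40\ln n)$. ∎

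### Proof of Theorem 4

Represent a binary table by a sequence $S=(S^1,\dots,S^n)$ of sets, where $S^t$ contains the experts with loss zero. Let $a^t(S)$ be the mean of $\pi_A^t$ over the coins when $A$ has table $S$. Define $b^t(S)$ likewise for $B$. By isolation, both depend only on $S^1,\dots,S^{t-1}$. Write $\nu[X]$ for the mass that a distribution $\nu$ gives to a set $X$.

The coin of round $t$ is independent of the past. So when $A$ and $B$ have tables $S$ and $R$,
$$\mathbb E\,\mathrm{Envy}(A,B)=\frac12\sum_t\big(b^t(R)[S^t]-a^t(S)[S^t]\big).$$

Suppose the theorem fails. Then, for all tables $S$ and $R$,
$$\frac1n\sum_ta^t(S)[S^t]\ge\frac1n\sum_tb^t(R)[S^t]-\frac1{8\tau},\tag{7}$$
and the same holds with $a$ and $b$ exchanged. We may average these inequalities over any joint distribution of $S$ and $R$.

*The random tables.* Put $Q=4\tau$. For $0\le h\le\tau$, divide $[0,1)$ into $J^h$ equal half-open blocks, indexed in lexicographic order by the words $\beta\in\{1,\dots,J\}^h$. Round $t$ belongs to the block containing $(t-1)/n$. Give block $\beta$ the weight
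$$\theta(\beta)=\frac3d\prod_{u=1}^hQ^{J-\beta_u}.$$
The weights at level $h$ sum to $(3/d)(1+Q+\dots+Q^{J-1})^h\le3Q^{J\tau}/d\le1/4$.

Independently assign each expert to at most one block of level $h$, choosing $\beta$ with probability $\theta(\beta)$. Let $S_h^t$ be the set of experts assigned to the block of round $t$, and define
$$\Gamma_h=\mathbb E\,\frac1n\sum_ta^t(S_h)[S_h^t].$$

*The first level.* The table $S_0$ is constant, and its set is nonempty with probability at least $1-e^{-3}>0.95$. In that case some expert has zero loss, and the regret bound gives $\frac12\sum_t(1-a^t(S_0)[S_0^t])\le n/10$. Hence $\Gamma_0\ge0.95\cdot0.8>3/4$.

*The last level.* Since $J^\tau\ge n$, each block of level $\tau$ contains at most one round. Let $\beta$ be the block of round $t$, and let $\rho$ be the total weight of the blocks of earlier rounds. Condition on $S_\tau^1,\dots,S_\tau^{t-1}$. An expert that has already appeared cannot belong to $S_\tau^t$. Any other expert belongs to it with probability
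$$\frac{\theta(\beta)}{1-\rho}\le\frac{1/4-\rho}{1-\rho}\le\frac14.$$
The conditioning determines $a^t(S_\tau)$, so $\Gamma_\tau\le1/4$.

*From one level to the next.* Let $h<\tau$, and draw the assignment at level $h+1$. For a round $t$ in block $\beta j$, define:

- $F^t$, the experts assigned to $\beta J$.
- $N^t$, the experts assigned to some $\beta j'$ with $j'\ge j$.

Since $\theta(\beta J)=\theta(\beta)$, the table $F$ has the same law as $S_h$. Also $F^t\subseteq N^t$. Inequality (7), with $a$ and $b$ exchanged, gives
$$\mathbb E\,\frac1n\sum_tb^t(N)[N^t]\ge\mathbb E\,\frac1n\sum_ta^t(F)[N^t]-\frac1{8\tau}\ge\Gamma_h-\frac1{8\tau}.\tag{8}$$

Condition on $N^1,\dots,N^t$ and consider an expert in $N^t$. Its possible assignments are $\beta j'$ for $j'\ge j$. All of them produce the same membership history through round $t$: absent before block $\beta$, and present since. Experts are assigned independently, so the conditional probability that this expert belongs to $S_{h+1}^t$ is
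$$\frac{\theta(\beta j)}{\sum_{j'\ge j}\theta(\beta j')}\ge1-\frac1Q.$$

The conditioning determines $b^t(N)$. Hence
$$\mathbb E\,b^t(N)[S_{h+1}^t]\ge\mathbb E\,b^t(N)[N^t]-\frac1Q.$$
Apply (7) with $S=S_{h+1}$ and $R=N$, and then use (8):
$$\Gamma_{h+1}\ge\Gamma_h-\frac1{8\tau}-\frac1{4\tau}-\frac1{8\tau}=\Gamma_h-\frac1{2\tau}.$$
It follows that $\Gamma_\tau\ge\Gamma_0-1/2>1/4$, a contradiction. ∎

### Proof of Corollary 1

The assumption $\ln(d+1)\le n/50$ makes the regret in Theorem 2 at most $n/10$. That theorem therefore gives the upper bound.

For the lower bound, let $P=\ln d/(\ln n\,\ln\ln n)$. If $P<16$, use Theorem 3. Otherwise, take $J=\lfloor P/8\rfloor\in[2,n]$ and $\tau=\lceil\ln n/\ln J\rceil$. Then $\tau\le2\ln n/\ln J\le3\ln n$, and $\ln(4\tau)\le2\ln\ln n$ because $\ln n\ge12$. Thus
$$J\tau\ln(4\tau)\le\tfrac34\ln d\qquad\text{and}\qquad\ln12\le\tfrac14\ln d.$$
Theorem 4 applies, and some outcome of its coins is an input with envy at least $n\ln J/(32\ln n)$. Since $\ln J=\Omega(\ln(2+P))$, the lower bound follows.

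If $\ln d\ge\ln n\,(\ln\ln n)^2$, then $P\ge\sqrt{\ln d/\ln n}$, so the two bounds have the same order. If $\ln d\ge\ln^2n$, that order is $n\ln\ln d/\ln n$. For smaller $d$ the upper bound is $o(n)$, and for polynomial $d$ both bounds are $\Theta(n/\ln n)$. This proves the three stated consequences. ∎
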